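# Counting the Attracting Tori at the Onset of Oscillation in a Network with Random Antisymmetric Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several pairs of eigenvalues cross the imaginary axis together, a fixed point can give way directly to *invariant tori*. In a network of identical oscillators, a single parameter can produce such a crossing. In this paper, we ask how many attracting tori are born and how large their dimension can be. We consider $N$ van der Pol oscillators coupled by a Gaussian antisymmetric matrix, with $k$ conjugate pairs of its eigenvalues moved to real part $\mu$ and the others damped. For each network, $\mu>0$ is taken sufficiently small. The Gaussian limit of the reduced dynamics is degenerate, and the attractors are selected by the fluctuations of the eigenvectors. For $k=1$ the two-dimensional torus is almost surely a saddle. For $k=2$ attracting two-dimensional tori exist with probability tending to $1/3$ as $N\to\infty$. As $k\to\infty$ with any $N\ge2k$, with probability tending to one there are $\exp[(1+o(1))\ln^2k/(16\kappa)]$ attracting tori, and their largest dimension is $(1+o(1))\ln k/(2\kappa)$, where $\kappa=\frac14\ln(2+\sqrt5)+\frac92-2\sqrt5$.

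## I. Introduction

The *Landau picture* of complex motion is that each unstable mode adds a frequency, so that a system with many unstable modes moves on a torus of high dimension [1]. Such tori need not carry quasiperiodic motion [2]. They also need not attract, because oscillations that share a nonlinearity compete, and one can suppress another.

Moirogiannis, Hayton and Magnasco [3], continuing [4], studied a neural network model in which this issue arises at the very first bifurcation. They couple identical oscillators through a random matrix, move selected eigenvalues to the imaginary axis, and compute the dynamics on the *center manifold* from moments of the eigenvectors. For antisymmetric coupling they observe that one conjugate pair of eigenvalues releases two frequencies at once, so that a direct transition from rest to a torus is possible in principle. They do not examine whether the torus attracts.

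In this paper, we ask which tori attract when $k$ pairs are released, up to the *fully critical* case $k=N/2$. We show that for one pair the torus is a saddle, and that for two pairs attracting tori of dimension two appear with limiting probability $1/3$. Our main result, Theorem 10, concerns $k\to\infty$. Although $2k$ frequencies are unstable, with probability tending to one

$$
\text{largest dimension}\sim\frac{\ln k}{2\kappa}\approx1.286\ln k,\qquad
\ln(\text{number of attracting tori})\sim\frac{\ln^2k}{16\kappa}\approx0.161\ln^2k .
$$

We also find how the tori are distributed over dimensions. These are statements about the onset of oscillation: the network is drawn first, and the bifurcation parameter is then taken small. They hold for van der Pol units and for the wider class (3) below.

Competition between two frequencies goes back to van der Pol [5] and is basic to laser theory [6]. The number of competing modes has been studied in random lasers [7,8]. In [7] the eigenfunctions are real, and their overlaps can be replaced by Gaussian averages. For the complex eigenvectors of our network that replacement makes the competition exactly neutral. The problem becomes one of counting the local minima, on a simplex, of a quadratic form built from eigenvector fluctuations.

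Kingman posed such a problem in population genetics, for independent uniform coefficients. He bounded the support of a local optimum by about $2.49\sqrt k$ [9]. Pittel improved the constant and conjectured a polylogarithmic bound for a class of bounded distributions [10]. Much more is known about the global optimum [11,12]. Our coefficients are dependent and asymptotically Gaussian, and we determine both the number and the sizes of the local optima. The constant $\kappa$ comes from a variant of the Coulomb gas calculation of Dean and Majumdar [13]. The count resembles that of cliques in a random graph [14], and we use a weighted second moment in the spirit of [15].

The paper is organized as follows. We first fix notation and describe the network. We then reduce its dynamics to a competition between intensities and explain why the Gaussian limit cannot decide that competition. Next we calculate the fluctuations that do decide it. Finally, we prove matching upper and lower bounds on the number of attractors.

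## II. Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The vector of ones is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. For a matrix $X$, the principal submatrix on a set $S$ is $X_S$, and the vector of diagonal entries is $\operatorname{diag}X$. The letters $C,c$ denote positive constants that may change from line to line.

Let $X$ be a symmetric $k\times k$ matrix. A nonempty set $S$ is *stable* for $X$ if $X_S$ is positive definite on $\mathbf 1^\perp$, and there are a number $E$ and a unit vector $p$, positive on $S$ and zero elsewhere, such that

$$
(Xp)_j=E\quad(j\in S),\qquad (Xp)_l>E\quad(l\notin S).\tag{1}
$$

Both $p$ and the *level* $E$ are determined by $X_S$. Stable sets are the supports of the nondegenerate local minima of the quadratic form on the simplex. They do not change if $X$ is multiplied by a positive number or shifted by a multiple of $\mathbf 1\mathbf 1^T$.

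Throughout, $H$ is a symmetric matrix whose entries on and above the diagonal are independent standard Gaussians. Thus $H$ is the standard Gaussian vector for the inner product $\langle X,Y\rangle=\sum_{i\le j}X_{ij}Y_{ij}$.

We regard fixed points and limit cycles as tori of dimensions $0$ and $1$. A normally hyperbolic invariant torus is *attracting* if all its normal directions contract.

## III. The Network and Its Connectivity Matrix

The network of [3] is

$$
\dot x=y+f(x)+M_\mu x,\qquad \dot y=-x,\qquad x,y\in\mathbb R^N,\tag{2}
$$

where $f$ is analytic and acts on each coordinate. We assume that

$$
f(x)=c_2x^2-x^3+O(x^4),\qquad\text{with } c_2=0\text{ unless }k=N/2.\tag{3}
$$

The van der Pol case is $f(x)=-x^3$.

Let $A$ be antisymmetric, with independent $\mathcal N(0,1/N)$ entries above the diagonal. Select $k$ of its eigenvalues $i\omega_j$, $\omega_j>0$, by any rule that depends only on the spectrum. We call these the *modes*. By orthogonal invariance, their unit eigenvectors can be taken to be $e_j=(o_{2j-1}+io_{2j})/\sqrt2$, where the $o_i$ are the columns of a Haar orthogonal matrix $O$ independent of the spectrum. Let $P$ be the orthogonal projection onto the span of $o_1,\dots,o_{2k}$, and fix $d>0$. The eigenvalue shift of [3], applied to all $k$ pairs, gives

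$$
M_\mu=A-dI+(d+\mu)P .
$$

In the fully critical case this is $A+\mu I$.

Let $J$ be the Jacobian of (2) at the origin for $\mu=0$. Each eigenvalue $\lambda_M$ of $M_0$ gives two eigenvalues of $J$, the roots of $\lambda+1/\lambda=\lambda_M$. Their real parts have the sign of $\operatorname{Re}\lambda_M$. Mode $j$ therefore gives two critical *oscillations* $a=(j,\pm)$, which we call *twins*. We set

$$
\nu_{j,\pm}=\tfrac12\Big(\sqrt{\omega_j^2+4}\pm\omega_j\Big),\qquad e_{j,+}=e_j,\qquad e_{j,-}=\bar e_j,\qquad \gamma_a=\frac{\nu_a^2}{1+\nu_a^2}.
$$

The coordinates $z_a=\gamma_ae_a^*(x-iy/\nu_a)$ satisfy

$$
Px=\sum_a(z_ae_a+\bar z_a\bar e_a),\qquad \dot z_a=i\nu_az_a+\gamma_ae_a^*\big(\mu x+f(x)\big).\tag{4}
$$

The eigenvector statistics that we need are

$$
\Gamma_{jl}=\sum_{\varphi=1}^N|e_j(\varphi)|^2|e_l(\varphi)|^2 .
$$

Define a $2k\times2k$ matrix by $K_{ab}=(2-\delta_{ab})\Gamma_{jl}$, where $a$ belongs to mode $j$ and $b$ to mode $l$. Define $k\times k$ matrices $\hat K$ and $W$ by

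$$
\hat K_{jl}=(2-\delta_{jl})\Gamma_{jl}=\frac2N\Big(1+\frac{W_{jl}}{\sqrt N}\Big).\tag{5}
$$

**Lemma 1:** Almost surely:

(a) the $2k$ frequencies $\nu_a$ are rationally independent;

(b) every principal submatrix $K_{\mathcal S}$ is invertible, and $\sum_{b\in\mathcal S}K_{ab}(K_{\mathcal S}^{-1}\mathbf 1)_b\ne1$ for all $a\notin\mathcal S$.

**Proof:** (a) The positive imaginary parts of the eigenvalues of $A$ have a joint density. Since $\nu_{j,-}=1/\nu_{j,+}$, a nontrivial integer relation confines the $\nu_{j,+}$ to a proper algebraic set.

(b) Each condition says that a polynomial in $O$ does not vanish. These polynomials are unchanged when a column changes sign, so by analyticity it suffices to check one orthogonal matrix. For $O=I$, the matrix $K$ is block diagonal with blocks $\frac12\begin{pmatrix}1&2\\2&1\end{pmatrix}$. Its principal minors are nonzero, and each of the sums equals $0$ or $2$. ∎

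## IV. Center Manifold Reduction

We will show that the suitably scaled intensities $\rho_a$ of the oscillations follow the Lotka–Volterra system

$$
\dot\rho_a=2\gamma_a\rho_a\big(1-(K\rho)_a\big),\qquad\rho_a\ge0.\tag{6}
$$

We use the persistence theorem for normally hyperbolic manifolds [18, Theorem 4.1]. A compact normally hyperbolic invariant manifold of a diffeomorphism persists under $C^1$-small perturbations, with the same stable and unstable dimensions. In a fixed neighborhood, the perturbed manifold is the maximal invariant set, and the points whose forward orbits stay there lie on its local stable manifold.

**Proposition 2:** Almost surely there are a neighborhood $U$ of the origin and $\mu_0>0$ such that the following hold for $0<\mu<\mu_0$.

(a) Each of the finitely many equilibria of (6) gives a normally hyperbolic invariant torus of (2), whose dimension is the size of the support of the equilibrium.

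(b) Every trajectory starting in $U$ converges to one of these tori, and Lebesgue almost every one converges to an attracting torus. For $f(x)=-x^3$ one can take $U=\mathbb R^{2N}$.

(c) The number $T_m$ of attracting tori of dimension $m$ among them is $2^m$ times the number of stable sets of $W$ of size $m$.

**Proof:** *Normal form.* Suppose first that $c_2=0$. The splitting given by $P$ is invariant under the linear part of (2) for every $\mu$. The center manifold [16] is therefore a graph of size $O(|z|^3)$, and it does not affect the cubic terms in (4). By Lemma 1(a), the only resonant monomials of degree at most three in the equation for $z_a$ are $z_a$ and $z_a|z_b|^2$. The coefficient of the latter in $e_a^*(Px)^3$ is $3K_{ab}$. A near-identity change of variables thus gives

$$
\dot z_a=i\nu_az_a+\gamma_az_a\Big(\mu-\sum_b(3K_{ab}+i\beta_{ab})|z_b|^2\Big)+O\big(\mu^2|z|+\mu|z|^2+|z|^4\big),\tag{7}
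$$

with $\beta=0$.

Suppose next that $k=N/2$ and $c_2$ is arbitrary. Let $R(\nu)$ be the upper left $N\times N$ block of $(i\nu-J)^{-1}$. Removing the quadratic terms in the usual way [17] adds to the coefficient of $z_a|z_b|^2$ a real linear combination of

$$
(e_ae_b)^*R(\nu_a+\nu_b)(e_ae_b),\qquad (e_a\bar e_b)^*R(\nu_a-\nu_b)(e_a\bar e_b),\qquad (e_a\bar e_a)^*R(0)(e_b\bar e_b),
$$

where vectors are multiplied entrywise. Direct inversion gives $R(0)=0$. Also $J$ is now antisymmetric, so $R(\nu)$ is anti-Hermitian. The added terms are therefore imaginary, and (7) holds with $\beta$ real.

*The system (6).* By Lemma 1(b) there is at most one equilibrium with a given support $\mathcal S$. The linearization on $\mathcal S$ is $-DK_{\mathcal S}$, with $D$ positive and diagonal. This is similar to $-D^{1/2}K_{\mathcal S}D^{1/2}$, so its eigenvalues are real and have the signs of those of $-K_{\mathcal S}$. The other eigenvalues are $2\gamma_a(1-(K\rho)_a)$, $a\notin\mathcal S$. Every equilibrium is thus hyperbolic, and it attracts exactly when

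$$
K_{\mathcal S}\succ0\quad\text{and}\quad (K\rho)_a>1\ \text{ for all }a\notin\mathcal S.\tag{8}
$$

The function $\frac12\rho^TK\rho-\sum_a\rho_a$ decreases strictly along nonconstant solutions. Since there are finitely many equilibria, they are the only chain recurrent points [19].

*Persistence.* By Cauchy–Schwarz, $\rho^TK\rho\ge(\sum_a\rho_a)^2/N$ for $\rho\ge0$. Hence, by (7), $\sum_a|z_a|^2/\gamma_a$ decreases on an annulus $C\sqrt\mu\le|z|\le c$. Nearby trajectories are exponentially asymptotic to trajectories on the center manifold, so it suffices to study the region $|z|\le C\sqrt\mu$ of that manifold.

Put $z=\sqrt{\mu/3}\,\zeta$. On bounded sets, the time-$1/\mu$ map is within $O(\sqrt\mu)$ in $C^1$ of $\mathcal R\circ\phi$. Here $\mathcal R$ multiplies each $\zeta_a$ by $e^{i\nu_a/\mu}$, and $\phi$ is the time-one map of

$$
\dot\zeta_a=\gamma_a\zeta_a\Big(1-\sum_b(K_{ab}+i\beta_{ab}/3)|\zeta_b|^2\Big).
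$$

Under this flow $\rho_a=|\zeta_a|^2$ follows (6). Each equilibrium of (6) defines a torus on which $\mathcal R\circ\phi$ acts by rotation and which is normally hyperbolic. Since $\mathcal R$ ranges over a compact group, the persistence theorem applies uniformly in $\mu$. The perturbed tori are invariant under the flow because they are locally maximal. They are normally hyperbolic in $\mathbb R^{2N}$ because the remaining directions contract. This proves (a).

The intensities along an orbit of the time-$1/\mu$ map form an $O(\sqrt\mu)$ pseudo-orbit of the time-one map of (6). As $\varepsilon\to0$, the set of $\varepsilon$-chain recurrent points shrinks to the set of equilibria. For small $\mu$, every orbit therefore eventually stays near one torus, and so converges to it. The stable set of a nonattracting torus is a countable union of submanifolds of positive codimension. This proves the first part of (b).

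*The van der Pol case.* Let $Z=(x,y)$ and $[Z]=\sqrt{1+|Z|^2}$. For $0\le\mu\le1$,

$$
\frac d{dt}\frac{|Z|^2}2=\mu|Px|^2-d|x-Px|^2-\sum_ix_i^4,
$$

$$
\frac d{dt}\Big(\frac{|Z|^2}2-\frac{x\cdot y}{[Z]}\Big)\le-\frac{|x|^4}N-\frac{|y|^2}{[Z]}+C(1+|x|^3).
$$

The inequality gives an absorbing ball independent of $\mu$. At $\mu=0$, the identity and LaSalle's principle show that the flow carries this ball into $U$ in a fixed time. The same then holds for small $\mu$.

*Counting.* The block of $K$ on a pair of twins has negative determinant. A support satisfying (8) therefore consists of one oscillation from each mode of some set $S$, and $K_{\mathcal S}=\hat K_S$. If $a'$ is the twin of an active oscillation $a$ of mode $j$, then $(K\rho)_{a'}=1+\Gamma_{jj}\rho_a>1$ automatically.

For each of the $2^{|S|}$ choices of twins, the remaining conditions are the same: $\hat K_S\succ0$, $\rho>0$ and $\hat K\rho=\mathbf 1$ on $S$, and $(\hat K\rho)_l>1$ off $S$. Now $\mathbf 1^\perp$ is the $\hat K_S$-orthogonal complement of $\rho$, and $\rho^T\hat K\rho>0$. So $\hat K_S\succ0$ if and only if $\hat K_S$ is positive definite on $\mathbf 1^\perp$. Every level of $\hat K$ is positive, so these conditions say exactly that $S$ is stable for $\hat K$. By (5), this is the same as being stable for $W$. ∎

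**Corollary 3:** For $k=1$ and any $N\ge2$, the bifurcation almost surely produces two attracting limit cycles and one two-dimensional torus, which is a saddle.

**Proof:** Here $K=\Gamma_{11}\begin{pmatrix}1&2\\2&1\end{pmatrix}$. Condition (8) holds at the two equilibria on the axes. At the interior equilibrium $K$ is indefinite. ∎

## V. The Naive Gaussian Limit and Its Failure

The reduced equations of [3] are obtained by replacing eigenvector moments with Gaussian moments. For complex eigenvectors this gives $N\Gamma_{jj}\to2$ and $N\Gamma_{jl}\to1$ for $j\ne l$. The first factor of two exactly matches the factor $2-\delta_{jl}$ in (5), so that

$$
\hat K\approx\frac2N\mathbf 1\mathbf 1^T .
$$

In this approximation each mode suppresses the others exactly as strongly as it suppresses itself. With one twin chosen from each mode, every point of the simplex $\sum_j\rho_j=N/2$ is an equilibrium. The attractors therefore depend entirely on the correction $W$, however large $N$ is.

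## VI. Calculating the Fluctuations of the $\Gamma$'s

The entries of $W$ are dependent. When $k=N/2$, for example, the profile $|e_k|^2$ is determined by the other profiles. We show that small parts of $W$ are nevertheless Gaussian, with errors small enough for rare events. We say that an event is *overwhelmingly likely* if it fails with probability at most $\exp(-N^c)$ for large $N$.

We use two known results. First, a centered polynomial of degree at most four in Gaussian variables exceeds $t$ standard deviations with probability at most $Ce^{-c\sqrt t}$ [20, Theorem 6.7]. Second, consider a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $\tau$. By Zaitsev's theorem [21], it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $\lambda$ with probability at most $CD^{5/2}\exp(-c\lambda/(D^{5/2}\tau))$.

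**Lemma 4:** Fix $\delta\in(0,1)$. There is $c>0$ for which the following couplings exist, with the stated bounds overwhelmingly likely.

(a) If $|S|\le\ln^2N$, then $W_S$ can be coupled with $H$ so that $\|W_S-H\|_{HS}\le N^{-c}$.

(b) Let $B,L$ be disjoint sets of modes with $|B|+|L|\le N^{1-\delta}$. Let $p$ be a unit vector with at most $\ln^2N$ nonzero entries, all in $B$, chosen as a function of $W_B$ and independent randomness. Then there are independent standard Gaussians $g_l$ with $\max_{l\in L}|(Wp)_l-g_l|\le N^{-c}$.

**Proof:** *Removing the orthogonality.* Label the modes involved $1,\dots,n$, where $n\le N^{1-\delta}$, with those of $B$ first. Let $G$ be an $N\times2n$ standard Gaussian matrix. Let $V$ be its Gram–Schmidt orthogonalization, with columns of length $\sqrt N$. We may take these columns to be $\sqrt N o_i$. The projection of column $i$ of $G$ onto the preceding columns has squared length $\chi^2_{i-1}$. So it is overwhelmingly likely that corresponding columns of $G$ and $V$ differ by $O(N^{(1-\delta)/2})$.

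For $x\in\mathbb R^4$ put $\xi=(x_1^2+x_2^2)/2$ and $\xi'=(x_3^2+x_4^2)/2$, and let

$$
h_1=(\xi-1)(\xi'-1),\qquad h_2=\tfrac12\xi^2-2\xi+1 .
$$

Under the standard Gaussian measure, $\xi$ and $\xi'$ are independent exponentials. Both $h_1$ and $h_2$ have variance one and are orthogonal to all polynomials of degree at most two.

For an $N\times4$ matrix $X$ with rows $X_\varphi$, put $F_i(X)=N^{-1/2}\sum_\varphi h_i(X_\varphi)$. Let $G'$ and $V'$ consist of the columns belonging to two modes $j\ne l$. Because the eigenvectors are normalized, $W_{jl}=F_1(V')$ and $W_{jj}=F_2(V')$ exactly. Define $\tilde W$ in the same way from $G'$.

Call an eight-dimensional subspace of $\mathbb R^N$ *regular* if it is the column space of an $N\times8$ matrix $\Lambda$ whose rows have all empirical moments of order at most four within $N^{-1/2+\delta/8}$ of the standard Gaussian moments. A uniformly distributed subspace is the column space of a Gaussian matrix, so it is overwhelmingly likely to be regular.

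The law of $(G',V')$ is invariant under rotations of $\mathbb R^N$. The span of its columns, completed at random to dimension eight if necessary, is therefore uniformly distributed. We may thus write $G'=\Lambda Q_0$ and $V'=\Lambda Q_1$ with $\Lambda$ as above. Comparing Gram matrices and columns, it is overwhelmingly likely that

$$
Q_0^TQ_0,\ Q_1^TQ_1=I+O(N^{-1/2+\delta/8}),\qquad \|Q_0-Q_1\|=O(N^{-\delta/2}).
$$

By regularity, $F_i(\Lambda Q)$ equals $\sqrt N\,\mathbb Eh_i(Q^Tg)$ plus a quartic polynomial in $Q$ with coefficients $O(N^{\delta/8})$, where $g$ is standard Gaussian. The expectation is a polynomial in $Q^TQ$. It vanishes to second order at $I$, because $h_i$ is orthogonal to quadratics. Taking a union bound over pairs, it is overwhelmingly likely that

$$
\max_{j,l}|W_{jl}-\tilde W_{jl}|=O\big(N^{-1/2+\delta/4}+N^{-3\delta/8}\big).
$$

*Gaussian approximation.* The matrix $\tilde W$ is built from independent exponentials $\xi_{j\varphi}$. Conditioning these to be at most $N^{1/20}$ and recentering the summands changes probabilities, means and covariances by at most $\exp(-N^c)$.

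For (a), the entries of $\tilde W_S$ on and above the diagonal have identity covariance. They form a sum of $N$ independent vectors, each of norm at most $N^{-1/3}$ after truncation. Apply Zaitsev's theorem with $\lambda=N^{-1/4}$.

For (b), condition on the extra randomness and on the columns of $G$ belonging to $B$. This fixes $p$, since those columns come first. The variables

$$
(\tilde Wp)_l=N^{-1/2}\sum_\varphi w_\varphi(\xi_{l\varphi}-1),\qquad w_\varphi=\sum_jp_j(\xi_{j\varphi}-1),
$$

are now independent for $l\in L$. It is overwhelmingly likely that all the averages $N^{-1}\sum_\varphi(\xi_{j\varphi}-1)(\xi_{j'\varphi}-1)$ are within $N^{-1/3}$ of $\delta_{jj'}$. Together with the truncation, this gives $N^{-1}\sum_\varphi w_\varphi^2=1+O(N^{-1/4})$ and $\max|w_\varphi|\le N^{1/10}$. Apply Zaitsev's theorem to each $l$ independently and normalize the variances. ∎

**Corollary 5:** For fixed $k$ and $N\to\infty$, $W$ converges in law to $H$. For $k=2$, the probability that attracting two-dimensional tori are born tends to $1/3$.

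**Proof:** The first claim follows from Lemma 4(a). For $k=2$, the set $\{1,2\}$ is stable exactly when $W_{12}<\min(W_{11},W_{22})$. In the limit these three entries are independent and identically distributed. ∎

## VII. The Probability That a Block Is Positive Definite

The diagonal entries of $H$ have variance one, whereas those of the Gaussian orthogonal ensemble (GOE) have variance two. This changes the rate $\frac14\ln3$ of [13] to

$$
\kappa=\tfrac14\ln(2+\sqrt5)+\tfrac92-2\sqrt5=0.38877\ldots
$$

Let $H$ have size $m$. Let $\mathcal N_m$ be the set of symmetric $m\times m$ matrices with at most one eigenvalue below $-1$.

**Lemma 6:** As $m\to\infty$, we have $\mathbb P(H\succ0)\ge e^{-(\kappa+o(1))m^2}$. Uniformly for bounded $u,v\ge0$,

$$
\mathbb P\big(H\in\mathcal N_m,\ \|H\|\ge um,\ |\Pi\operatorname{diag}H|\ge vm\big)\le\exp\Big[-\Big(\kappa+\frac{u^2+v^2}4-o(1)\Big)m^2\Big].
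$$

**Proof:** Under the GOE, the eigenvalues of $H/\sqrt m$ have density

$$
\mathcal Z_m^{-1}\prod_{i<j}|x_i-x_j|\,e^{-m\sum_i x_i^2/4},\qquad\ln\mathcal Z_m=-\tfrac38m^2+o(m^2).
$$

By [22], their empirical measure satisfies a large deviation principle in the weak topology, at speed $m^2$, with the good convex rate function

$$
\mathcal I(\sigma)=\tfrac14\int x^2d\sigma-\tfrac12\iint\ln|x-x'|\,d\sigma\,d\sigma-\tfrac38 .
$$

The density of our $H$ with respect to the GOE is

$$
2^{m/2}e^{-\frac14\sum_iH_{ii}^2}=2^{m/2}\exp\Big(-\frac{(\operatorname{tr}H)^2}{4m}-\frac{|\Pi\operatorname{diag}H|^2}4\Big).\tag{9}
$$

*The variational problem.* We claim that $\kappa$ is the minimum of $\mathcal I(\sigma)+\frac14(\int x\,d\sigma)^2$ over probability measures on $[0,\infty)$. Put $r=(\sqrt5-2)^{1/2}$ and $s=(\sqrt5-1)r$, and let

$$
d\sigma_*=\frac{x+2r+s}{2\pi}\sqrt{\frac{4r-x}x}\,dx,\qquad0<x<4r.
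$$

This measure has mass $3r^2+sr=1$ and mean $4r^3+sr^2=s$. Its Stieltjes transform is

$$
\int\frac{d\sigma_*(x)}{z-x}=\frac{z+s}2-\frac{z+2r+s}2\sqrt{\frac{z-4r}z}.
$$

Hence $x^2/4+sx/2-\int\ln|x-x'|\,d\sigma_*(x')$ is constant on $[0,4r]$ and increasing beyond it. By convexity, $\sigma_*$ is the minimizer.

Stationarity under dilations gives $\int x^2d\sigma_*+s^2=1$. With $x=2r(1+\cos\vartheta)$,

$$
d\sigma_*=\big(1-(1-r^2)\cos\vartheta-r^2\cos2\vartheta\big)\frac{d\vartheta}\pi,\qquad
\ln|x-x'|=\ln r-\sum_{n\ge1}\frac2n\cos n\vartheta\cos n\vartheta'.
$$

The minimum is therefore $-\frac18-\frac12\ln r+\frac14(1-r^2)^2+\frac18r^4=\kappa$.

*Lower bound.* Using (9), write $\mathbb P(H\succ0)$ as an integral over eigenvalues and Haar eigenvectors. Apply Jensen's inequality, with the eigenvalues of $H/\sqrt m$ drawn independently from $\sigma_*$, which has finite entropy. Under this trial law $\mathbb E\sum_iH_{ii}^2=s^2m^2+O(m)$. The result is

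$$
\ln\mathbb P(H\succ0)\ge-\big(\mathcal I(\sigma_*)+s^2/4+o(1)\big)m^2 .
$$

*Upper bound.* For a large constant $C$, the event $\|H\|_{HS}>Cm$ has negligible probability, and we discard it. By (9), the condition on the diagonal contributes a factor $e^{-v^2m^2/4}$. It remains to bound the GOE expectation of $e^{-(\operatorname{tr}H)^2/4m}$ on the other conditions, all of which are rotation invariant.

If $\|H\|\ge um$, then $|w^THw|\ge(1-2\varepsilon)um$ for some $w$ in an $\varepsilon$-net of the sphere of size at most $(3/\varepsilon)^m$. By a union bound and rotation invariance, we may take $w$ to be the last coordinate vector. The entry $H_{mm}\sim\mathcal N(0,2)$ is independent of the complementary block $H'$, and it contributes a factor $2e^{-(1-2\varepsilon)^2u^2m^2/4}$.

By interlacing, $H'\in\mathcal N_{m-1}$. So $\operatorname{tr}H$ is within $O(m)$ of the sum of the positive eigenvalues of $H'$, and that sum is $O(m^{3/2})$. If $\sigma'$ is the rescaled empirical measure of $H'$, it follows that

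$$
\frac{(\operatorname{tr}H)^2}{4m}=\frac{m^2}4\Big(\int x_+\,d\sigma'\Big)^2+o(m^2).
$$

For large $m$, the measure $\sigma'$ lies in the closed set $\{\sigma:\sigma((-\infty,-\varepsilon))\le\varepsilon\}$. The function $-\frac14(\int x_+d\sigma)^2$ is upper semicontinuous and bounded above, so Varadhan's upper bound applies. As $\varepsilon\to0$, the resulting infimum tends to $\kappa$, because $\mathcal I$ is a good rate function. ∎

## VIII. Upper Bound on the Number of Stable Sets

From now on $k\to\infty$, and $N\ge2k$ is arbitrary. The phrase *with high probability* means with probability tending to one. The failure probabilities in Lemma 4 remain negligible after multiplication by $e^{C\ln^2k}$. Put

$$
\Sigma(\alpha)=\frac\alpha2-\kappa\alpha^2 .
$$

This function combines three effects. There are about $k^m$ sets of size $m=\alpha\ln k$. Positive definiteness costs $e^{-\kappa m^2}$. A level low enough to exclude all the other modes costs a further $k^{-m/2}$.

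**Proposition 7:** Fix $\varepsilon>0$. With high probability, $W$ has no stable set of size at least $3\ln k$, and for every smaller $m$ it has at most $\exp[(\Sigma(m/\ln k)+\varepsilon)\ln^2k]$ stable sets of size $m$.

**Proof:** If $S$ is stable, then $W_S$ and all its principal submatrices have at most one negative eigenvalue. Take $m=\lceil3\ln k\rceil$. By Lemmas 4(a) and 6, the expected number of blocks of size $m$ with this property is at most $k^me^{-(\kappa-o(1))m^2}+o(1)$. This tends to zero because $3\kappa>1$.

Fix a small $\delta>0$ and put $t=\sqrt{2(1-2\delta)\ln k}$. Given $S$ with $|S|<3\ln k$, let $p$ be the vector that $W_S$ determines in (1). If there is none, let $p$ be any fixed unit vector supported on $S$. Choose a set $L$ of $\lfloor k^{1-\delta}\rfloor$ other modes. If $S$ is stable with level $E>-t$, then $(Wp)_l>-t$ for all $l\in L$. By Lemma 4(b), this has probability at most

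$$
\big(1-k^{-1+2\delta-o(1)}\big)^{|L|}+e^{-N^c}\le e^{-k^{\delta/2}}+e^{-N^c}.
$$

By a union bound, with high probability every stable set has level $E\le-t$.

For such a set of size $m$, we have $\|W_S\|\ge|W_Sp|\ge t\sqrt m$. When $\delta\ln k\le m<3\ln k$, Lemmas 4(a) and 6 bound the expected number of these sets by

$$
k^m\exp\Big(-\kappa m^2-\frac{t^2m}4+o(\ln^2k)\Big)=\exp\Big(\big(\tfrac12+\delta\big)m\ln k-\kappa m^2+o(\ln^2k)\Big).
$$

Now apply Markov's inequality and a union bound over $m$, with $\delta<\varepsilon/4$. For $m<\delta\ln k$, the trivial bound $k^m$ suffices. ∎

## IX. Lower Bound on the Number of Stable Sets

We look for stable sets on which $p$ is almost uniform. Fix $\delta\in(0,1)$ and define the convex set of symmetric $m\times m$ matrices

$$
\mathcal E=\big\{X:\ X\succeq0\text{ on }\mathbf 1^\perp,\quad|\Pi X\mathbf 1|\le1,\quad\|X\|\le\delta m\big\}.
$$

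The next lemma limits how much any block of $H$ can raise the probability of $\mathcal E$.

**Lemma 8:** As $n\to\infty$, there is an integer $m=(1-o(1))n$ such that, for every $T\subset\{1,\dots,m\}$ of size $t\ge1$ and every value of $H_T$,

$$
\mathbb P(H\in\mathcal E\mid H_T)\le\mathbb P(H\in\mathcal E)\exp\big(\kappa t(2m-t)+4\delta mt\big).
$$

**Proof:** *Choice of $m$.* Let $\mathcal C$ be the event that $H\succeq0$ on $\mathbf 1^\perp$. Let $q_m$ be its probability, with $q_0=q_1=1$. By Lemma 6, $\ln q_m=-(\kappa+o(1))m^2$. Choose $m\in\{0,\dots,n\}$ to maximize

$$
\ln q_m+(\kappa+\delta)m^2=(\delta+o(1))m^2 .
$$

Then $m=(1-o(1))n$, and for all $t\le m$,

$$
q_{m-t}\le q_m\,e^{(\kappa+\delta)t(2m-t)}.\tag{10}
$$

*Row sums.* For $w\perp\mathbf 1$, put $D(w)=w\mathbf 1^T+\mathbf 1w^T$. Its quadratic form vanishes on $\mathbf 1^\perp$, and

$$
D(w)\mathbf 1=mw,\qquad\langle D(w),D(w)\rangle=(m+2)|w|^2,\qquad\langle X,D(w)\rangle=w\cdot(X\mathbf 1+\operatorname{diag}X).
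$$

Decompose $H=H^\perp+D(w)$ orthogonally. Then $w$ is independent of $H^\perp$, and $mw$ is an isotropic Gaussian vector in $\mathbf 1^\perp$ with variance $\tau^2=m^2/(m+2)$. The event $\mathcal C$ depends only on $H^\perp$, and

$$
\Pi H\mathbf 1=mw-\Pi\operatorname{diag}H^\perp .
$$

Let $b_j$ be the volume of the unit ball in $\mathbb R^j$ divided by $(2\pi\tau^2)^{j/2}$, with $b_0=b_{-1}=1$. Then $b_{j-1}\le Cm\,b_j$ for $0\le j<m$.

*The unconditional probability.* Conditionally on $\mathcal C$, Lemma 6 gives $|\Pi\operatorname{diag}H|\le\delta m/3$ with probability tending to one, and likewise $|w|\le2$. So $|\Pi\operatorname{diag}H^\perp|\le\delta m/2$ with conditional probability at least $1/2$. For such $H^\perp$, the event $|\Pi H\mathbf 1|\le1$ has probability at least

$$
b_{m-1}e^{-(\delta m/2+1)^2/2\tau^2}\ge b_{m-1}e^{-\delta m/4}.
$$

By Lemma 6, the part of $\mathcal C$ on which $\|H\|>\delta m$ has probability at most $q_me^{-\delta^2m^2/5}$. This is negligible, since $b_{m-1}\ge(Cm)^{-m}$. For large $m$ we conclude that

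$$
\mathbb P(H\in\mathcal E)\ge q_mb_{m-1}e^{-\delta m}.\tag{11}
$$

*The conditional probability.* For $t<m$, the matrices $D(w)$ with $w\perp\mathbf 1$ and $w=0$ on $T$ form a space of dimension $m-t-1$. Condition on the component of $H$ orthogonal to this space. That component determines $H_T$. It also determines whether $H_{T^c}$ is positive semidefinite on vectors of sum zero. The latter event is necessary for $H\in\mathcal E$, is independent of $H_T$, and has probability $q_{m-t}$.

The remaining randomness shifts $\Pi H\mathbf 1$ by an isotropic Gaussian vector of dimension $m-t-1$ and variance $\tau^2$. The result lies in the unit ball with probability at most $b_{m-t-1}$. Hence

$$
\mathbb P(H\in\mathcal E\mid H_T)\le q_{m-t}b_{m-t-1}\le q_{m-t}b_{m-1}(Cm)^t .
$$

This also holds for $t=m$. Combining it with (10) and (11) proves the lemma. ∎

**Proposition 9:** Fix $0<\alpha<1/(2\kappa)$ and $\varepsilon>0$. There is $m=(\alpha+o(1))\ln k$ such that, with high probability, $W$ has at least $\exp[(\Sigma(\alpha)-\varepsilon)\ln^2k]$ stable sets of size $m$.

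**Proof:** Let $\delta>0$ be small, and take $m=(\alpha+o(1))\ln k$ from Lemma 8. In this proof the constants $C$ may depend on $\alpha$ but not on $\delta$.

*Step 1: a weight.* Put

$$
\theta=\sqrt{2/\alpha}+2\delta,\qquad\Delta=2I-\theta\mathbf 1\mathbf 1^T .
$$

For $i=0,1,2$, let $\mathcal E_i=I+(1-im^{-4})(\mathcal E-I)$ and

$$
\ell_i(X)=\frac{\mathbb 1\{X-\Delta\in\mathcal E_i\}}{\mathbb P(H\in\mathcal E)}\exp\big(\langle\Delta,X\rangle-\tfrac12\langle\Delta,\Delta\rangle\big).
$$

A Gaussian shift gives $\mathbb E\ell_i(H)=\mathbb P(H\in\mathcal E_i)/\mathbb P(H\in\mathcal E)$. This tends to one: the contraction has Jacobian $1-O(m^{-2})$, and it changes the Gaussian density on $\mathcal E$ by a factor $1+O(m^{-1})$.

The convex set $\mathcal E$ contains the Hilbert–Schmidt ball of radius $m^{-1/2}$ about $I$. So $\mathcal E_{i-1}$ contains the $m^{-9/2}$-neighborhood of $\mathcal E_i$. Whenever $\|X-X'\|_{HS}\le N^{-c}$, it follows that

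$$
(1-o(1))\,\ell_2(X')\le\ell_1(X)\le(1+o(1))\,\ell_0(X').\tag{12}
$$

Next let $|T|=t\ge1$. Shifting the entries outside the block $T$ gives

$$
\mathbb E\big[\ell_0(H)\mid H_T=\Delta_T+Y\big]=\frac{\mathbb P(H\in\mathcal E\mid H_T=Y)}{\mathbb P(H\in\mathcal E)}\exp\big(\langle\Delta_T,Y\rangle+\tfrac12\langle\Delta_T,\Delta_T\rangle\big).
$$

This vanishes unless $\|Y\|\le\delta m$. In that case $|\langle\Delta_T,Y\rangle|\le(2+\theta)\delta mt$. Also $\frac12\langle\Delta_T,\Delta_T\rangle=\theta^2t^2/4+O(t)$. By Lemma 8, the logarithm of the conditional expectation is at most

$$
t\Big(\kappa(2m-t)+\frac t{2\alpha}+C\delta m\Big).
$$

Since $1/(2\alpha)>\kappa$, the bracket is largest at $t=m$. Therefore

$$
\mathbb E[\ell_0(H)\mid H_T]\le k^{\eta t},\qquad\eta=\tfrac12+\kappa\alpha+C\delta.\tag{13}
$$

We take $\delta$ so small that $\eta<1-2\delta$. The case $t=m$ gives $\ell_1\le\ell_0\le k^{\eta m}$.

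*Step 2: many candidates.* Take $m$ disjoint groups of $n=\lfloor k^{1-\delta}/m\rfloor$ modes, and let $B$ be their union. Summing over the sets $S$ with one mode in each group, put

$$
\Theta=n^{-m}\sum_S\ell_1(W_S).
$$

Lemma 4(a) and (12) give $\mathbb E\Theta=1+o(1)$.

For the second moment, apply Lemma 4(a) to $S\cup S'$. At most a fraction $n^{-|T|}$ of the pairs $(S,S')$ agree exactly in the groups indexed by $T$. For such a pair, the two Gaussian blocks are independent given their common part. By (12), (13) and $\mathbb E\ell_0(H)=1$,

$$
\mathbb E\Theta^2\le(1+o(1))\sum_Tn^{-|T|}\,\mathbb E\Big[\mathbb E[\ell_0(H)\mid H_T]^2\Big]\le(1+o(1))\Big(1+\frac{k^\eta}n\Big)^m=1+o(1).
$$

So $\Theta\to1$ in probability. Call $S$ a *candidate* if $\ell_1(W_S)>0$. With high probability, the number of candidates is at least

$$
\tfrac12n^mk^{-\eta m}\ge\exp\big[(\Sigma(\alpha)-C\delta)\ln^2k\big].
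$$

*Step 3: every candidate has a low level.* For a candidate, $W_S\succeq2I$ on $\mathbf 1^\perp$ and $|\Pi W_S\mathbf 1|\le1$. The minimizer $\tilde p$ of the quadratic form on $\mathbf 1+\mathbf 1^\perp$ therefore satisfies $|\tilde p-\mathbf 1|\le1/2$, and so it is positive. Moreover $W_S\tilde p=\tilde E\mathbf 1$, where

$$
m\tilde E=\tilde p^TW_S\tilde p\le\mathbf 1^TW_S\mathbf 1\le-(\theta-\delta)m^2+2m .
$$

Thus $p=\tilde p/|\tilde p|$ satisfies the equalities in (1), with level

$$
E\le-(\theta-\delta-o(1))\sqrt m\le-\big(\sqrt2+\tfrac12\delta\sqrt\alpha\big)\sqrt{\ln k}.\tag{14}
$$

*Step 4: most candidates are stable.* Say that a mode $l\notin S$ *invades* the candidate $S$ if $(Wp)_l\le E$. A candidate with no invader is stable.

Fix any mode $l$, and let $\mathcal G_l$ be the family of candidates that do not contain it. This family is determined by $W_{B\setminus\{l\}}$. Choose one of its members uniformly at random, and apply Lemma 4(b) to the corresponding vector $p$, with $L=\{l\}$. By (14), the expected fraction of $\mathcal G_l$ that $l$ invades is at most $k^{-1-c}$, where $c>0$ depends only on $\alpha$ and $\delta$. We take this fraction to be zero if $\mathcal G_l$ is empty.

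The fraction of all candidates that $l$ invades is no larger. Summing over $l$, the expected fraction of candidates with an invader is at most $k^{-c}$. With high probability at least half of the candidates are therefore stable. Taking $\delta$ small completes the proof. ∎

## X. Number and Dimension of the Attracting Tori

**Theorem 10:** Consider the network of Section III with $f$ satisfying (3). Let $T_m$ be the number of attracting tori of dimension $m$ born at $\mu=0$, as in Proposition 2. As $k\to\infty$, with arbitrary $N\ge2k$, the following limits hold in probability.

(a) For $0\le\alpha<\alpha'$ with $\alpha<1/(2\kappa)$,

$$
\frac1{\ln^2k}\,\ln\sum_{\alpha\ln k\le m\le\alpha'\ln k}T_m\ \longrightarrow\ \max_{\alpha\le s\le\alpha'}\Big(\frac s2-\kappa s^2\Big).
$$

(b) The largest dimension satisfies

$$
\frac{\max\{m:T_m>0\}}{\ln k}\ \longrightarrow\ \frac1{2\kappa}=1.286\ldots
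$$

(c) The total number satisfies

$$
\frac1{\ln^2k}\,\ln\sum_mT_m\ \longrightarrow\ \frac1{16\kappa}=0.1607\ldots,
$$

and all but a vanishing fraction of these tori have dimension $(1+o(1))\ln k/(4\kappa)$.

**Proof:** By Proposition 2, $T_m$ is $2^m$ times the number of stable sets of size $m$. For $m<3\ln k$ this factor is $e^{o(\ln^2k)}$.

The upper bound in (a) follows from Proposition 7. The lower bound follows from Proposition 9, applied at interior points of the interval, and the continuity of $\Sigma$.

For (b), $\Sigma$ is negative beyond $1/(2\kappa)$, so the bound in Proposition 7 is less than one there once $\varepsilon$ is small. Below $1/(2\kappa)$, Proposition 9 supplies stable sets.

For (c), $\Sigma$ has its unique maximum $1/(16\kappa)$ at $1/(4\kappa)$, and we apply both propositions again. ∎

## XI. Conclusion

We have determined, to leading logarithmic order, how many attracting tori appear at the onset of oscillation in the antisymmetric network of [3], and how large their dimensions are. A single critical pair does not give an attracting two-dimensional torus, but two pairs can. With many pairs, the number of attractors grows faster than any power of $k$, while each attractor uses only $O(\ln k)$ of the $2k$ available frequencies. In the fully critical network this holds whatever the quadratic nonlinearity, which at cubic order shifts only the frequencies. None of this structure is visible in the Gaussian limit of the reduced equations. It is decided by corrections to the $\Gamma$'s of relative size $N^{-1/2}$.

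Our argument gives no lower bound on the interval $0<\mu<\mu_0$, which depends on the network. It does not describe the flow on the tori, where phase locking may occur. It also does not cover a quadratic nonlinearity in the presence of damped modes. Finally, we have counted all attractors equally. The sizes of their basins, and hence the dimension reached from a random initial condition, remain to be found.
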